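# EXACT CONDITIONS FOR THE CONVERGENCE OF METHODS WITH RANDOM CONSTRAINT PROJECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex optimization with an oracle that supplies stochastic subgradients and projections onto randomly drawn constraint sets, finite or infinite in number. Convergence theorems in this setting typically rest on a constraint qualification such as linear regularity. We determine exactly which qualifications admit a method whose iterates converge almost surely to an optimal solution for every objective. Such a method exists if and only if the optimal value can be enclosed in shrinking intervals that are eventually correct. For methods that tolerate small oracle errors, this happens if and only if the optimal value is a piecewise continuous function of the problem. On problems with bounded solution sets, the best probability of convergence that can be guaranteed is always one of $1,\frac12,\frac13,\dots,0$. All of these values occur, and there is no weakest qualification. Qualifications defined by error bounds obey a zero–one law: either the basic random projection iteration converges almost surely with suitable stepsizes, or no method can guarantee any positive probability of convergence, even in the plane.

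**Key words.** random projection, constraint qualification, error bound, stochastic subgradient, almost sure convergence

**AMS subject classifications.** 90C25, 90C15, 90C31

## 1. Introduction.

This paper concerns the problem

$$\min_{x\in X} f(x),\qquad X=\{x\in\Re^n \mid x\in X_w\ \text{w.p.1}\}, \tag{1}$$

where $f:\Re^n\mapsto\Re$ is convex and $X_w$ is a random closed convex set. If $w$ is uniform on $\{1,\dots,m\}$, then $X$ is an intersection of $m$ sets. We also allow infinitely many sets.

Following Wang and Bertsekas [WB16], we access the problem through a sampling oracle. It supplies either an unbiased subgradient estimate $g(x,v)$ or the projection $\Pi_w x$ onto a freshly drawn set. The basic method is

$$x_{k+1}=\Pi_{w_k}\big[x_k-\alpha_k g(x_k,v_k)\big]. \tag{2}$$

For finitely many sets, [WB16] shows that (2) and many variants converge almost surely to an optimal solution under *linear regularity*. With uniform sampling, this condition says that for some $c>0$,

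$$\mathbf E\big[\mathrm{dist}^2(x,X_w)\big]\ge c\,\mathrm{dist}^2(x,X)\qquad\forall\,x\in\Re^n. \tag{3}$$

Condition (3) fails for two tangent disks. It also fails for the constraints $x\ge w$ with $w$ uniform on $[0,1]$. One would like to know what has to be assumed in its place, whether for (2) or for any other method. We answer this question for every condition on the constraints that is preserved when a variable $t\in[0,1]$ is adjoined to the problem. We call such a condition a *qualification*.

Our first result (Theorem 1) is a necessary and sufficient condition. A qualification admits an almost surely convergent method exactly when the optimal value can be enclosed in shrinking intervals that are eventually correct. Thus a method that promises only convergence, at no stated rate, can always be converted into one that reports error bounds. For methods that tolerate small oracle errors, the condition is geometric: the problems must split into countably many closed classes, on each of which the optimal value is continuous.

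Our second result (Theorem 2) describes what randomization can achieve in general. On problems with bounded solution sets, the best guaranteed probability of convergence is exactly $1/r$, where $r$ is the least number of classes of the preceding kind needed to cover the problems. Every $r\in\{1,2,\dots,\infty\}$ occurs (Theorems 3 and 4). In particular, two qualifications may each admit a convergent method while their union admits none.

Our third result (Theorem 3) determines how far (3) can be relaxed among error bounds. If the admissible moduli have a common minorant, however small, then (2) converges with suitable stepsizes. Otherwise no method can guarantee a positive probability of convergence. Within this family of assumptions, iteration (2) therefore converges whenever any method does.

**Related works.** Random constraint projection under conditions of the form (3) goes back to Nedić [Ned11]. Related regularity or multiplier assumptions appear in [WB16], [MR18], and [FANC19]. Attouch, Czarnecki, and Peypouquet [ACP11] obtain convergence of penalty schemes from a summability condition linking the stepsizes to the geometry of the constraint. The easy half of Theorem 3 combines that idea with the supermartingale argument of [WB16]. All of these results give sufficient conditions for particular algorithms.

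Problems without a qualification are studied by Ryu, Liu, and Yin [RLY19] and by Giang-Tran et al. [GHKS25], who connect convergence of objective values with strong duality. Bolte and Pauwels [BP22] construct convex problems on which particular algorithms fail to converge. Zhang et al. [ZCXZ24] show that zero-respecting methods cannot approximate the value of a simple bilevel problem within any prescribed number of steps. Bastounis, Hansen, and Vlačić [BHV21] establish barriers to computing minimizers to a prescribed accuracy. These works do not characterize the classes on which convergence in the limit is possible.

Several ideas below come from other fields. Piecewise continuity is the notion studied by Jayne and Rogers [JR82]. Countable closed covers appear in the criterion of Dembo and Peres [DP94] for consistent hypothesis testing. Our main argument is related to the locking sequences of Blum and Blum [BB75], and the values $1/r$ parallel Pitt's theorem [Pit89] on probabilistic inductive inference. The function used in section 4 is a form of Pawlikowski's function [CMPS91]. The new step is a family of convex perturbations that extracts the optimal value, with error bounds, from any convergent method. It works even though the method may choose its limit freely and may fail most of the time.

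**Outline.** Section 2 sets up the model and constructs the convergent methods. Section 3 proves the two characterization theorems. Section 4 treats error bounds, section 5 constructs qualifications with fractional success probability, and section 6 concludes.

**Notation.** Norms are Euclidean, and a prime on a vector denotes transposition. We write $f^*$ and $X^*$ for the optimal value and optimal set of (1), $\Pi$ for the projection onto $X$, and $\mathrm d(x)=\|x-\Pi x\|$. "TV" stands for total variation.

## 2. Assumptions and preliminaries.

A *constraint system* is the law $\mu$ of a random closed convex set $X_w\subset\Re^n$ for which the set $X$ in (1) is nonempty. The function

$$\phi(x)=\mathbf E\big[\min\{1,\mathrm{dist}(x,X_w)\}\big]$$

is 1-Lipschitz and vanishes exactly on $X$. The set $X$ is closed and convex. By considering a countable dense subset of $X$, we see that $X\subset X_w$ w.p.1.

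An *instance* is a triple $I=(f,g,\mu)$ that satisfies the following assumption.

**Assumption 1.** *The function $f$ is convex, $f(0)=0$, and $X^*\neq\emptyset$. The sampler $g$ is jointly measurable, and for some $L>0$,*

$$\mathbf E[g(x,v)]\in\partial f(x),\qquad \mathbf E\big[\|g(x,v)\|^2\big]\le L^2(1+\|x\|^2)\qquad\forall\,x\in\Re^n.$$

The constant $L$ depends on the instance and is unknown. The normalization $f(0)=0$ is needed because subgradients do not reveal additive constants.

A *method* makes a sequence of oracle calls. At each call it chooses a point $x$, receives its choice of $g(x,v)$ or $\Pi_wx$ with a fresh independent sample, and outputs a point. Its decisions are arbitrary measurable functions of the past answers and a random seed. It *succeeds* if its outputs converge to a point of $X^*$.

A method is *robust* if it uses only blurred calls. At such a call it chooses $x$ and $\sigma>0$ and receives $g(x+\sigma\xi,v)$ or $\Pi_wx+\sigma\xi$, where $\xi$ is an unobserved standard Gaussian vector. This models computation with arbitrarily high but finite precision. Blurred calls can be simulated by exact ones.

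Let $\mu^+$ denote the law of $X_w\times[0,1]$.

**Definition 1.** *A* qualification *is a class $\mathcal C$ of constraint systems, of any dimensions, such that $\mu\in\mathcal C$ implies $\mu^+\in\mathcal C$. We write $\mathcal I_n(\mathcal C)$ for the set of all instances in $\Re^n$ with $\mu\in\mathcal C$.*

Linear regularity, polyhedrality, and the existence of an interior point of $X$ are qualifications. Every class of systems generates a qualification by repeated application of $\mu\mapsto\mu^+$.

In the *natural topology* on instances in $\Re^n$, we have $I_j\to I$ if $f_j\to f$ pointwise and, for every $z$, the law of $\Pi_wz$ under $\mu_j$ converges weakly to its law under $\mu$. Recall that finite convex functions that converge on a dense set converge uniformly on bounded sets [Roc70, Theorem 10.8]. Since projections are nonexpansive, the topology is therefore generated by the countably many *basic functions*

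$$I\mapsto f(z),\qquad I\mapsto \mathbf E[h(\Pi_wz)].$$

Here $z$ is rational and $h$ ranges over a countable family of bounded Lipschitz functions that determines weak convergence. A topology generated by countably many real functions comes from a pseudometric, so each of its open sets is a countable union of closed sets.

**Definition 2.** *Let $\mathcal S$ be a set of instances in $\Re^n$.*

(a) *Given a topology $\mathcal T$, the set $\mathcal S$ is $\mathcal T$-*stable *if it is a countable union of relatively closed subsets, called* pieces*, such that the restriction of $f^*$ to each piece is continuous. For the natural topology we simply say* stable.

(b) *The set $\mathcal S$ is* certifiable *if some oracle procedure outputs a sequence of intervals such that, on each instance of $\mathcal S$ and w.p.1, their lengths tend to zero and all but finitely many contain $f^*$.*

The first lemma is the standard coupling bound.

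**Lemma 1.** *Let a method be run with two oracles whose answers to a query $Q$ have laws at TV distance at most $\Delta(Q)\le1$. The two probabilities of any event determined by the first $N$ outputs differ by at most $\sum_{k\le N}\mathbf E[\Delta(Q_k)]$, where $Q_k$ are the queries made to the first oracle.*

*Proof.* Use the same seed, and couple the answers maximally for as long as the runs agree. The probability that they first disagree at call $k$ is at most $\mathbf E[\Delta(Q_k)]$. □

Call a real function $e$ of the instance *observable* if, for every $\delta>0$, a procedure with almost surely finitely many calls estimates $e(I)$ with mean absolute error at most $(1+L)^2\delta$ on every instance. The second lemma shows that the basic functions and $\phi(x)$ are observable.

**Lemma 2.** *Given $x$ and $\delta>0$, blurred calls suffice to estimate $f(x)$ with mean absolute error at most $L\delta$. They also suffice to estimate $\mathbf E[h(\Pi_wx)]$, for a given bounded Lipschitz $h$, with mean absolute error at most $\delta$.*

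*Proof.* Let $u$ be uniform on $[0,1]$ and let $\sigma\le1$. The variable $g(ux+\sigma\xi,v)'x$ has mean $\mathbf E[f(x+\sigma\xi)-f(\sigma\xi)]$ and second moment at most $L^2\|x\|^2(1+n+\|x\|^2)$. Assumption 1 gives

$$|f(y)-f(z)|\le L(1+\|y\|+\|z\|)\|y-z\|.$$

Hence the bias is at most $L\sigma$ times a constant depending only on $x$ and $n$. Take $\sigma$ small and average sufficiently many samples. For the second assertion, average $h(\Pi_wx+\sigma\xi)$ in the same way. □

**Lemma 3.** *In the natural topology,*

(a) *the function $f_R^*=\inf\{f(x)\mid x\in X,\ \|x\|\le R\}$ is lower semicontinuous for each $R$;*

(b) *the function $f^*$ is lower semicontinuous at every instance for which $X^*$ is bounded.*

*Proof.* Let $I_j\to I$. If $y_j\to y$ and $\phi_j(y_j)\to0$, then $\phi(y)=\lim_j\phi_j(y)=0$. So $y\in X$, and $f_j(y_j)\to f(y)$. Applying this observation to a convergent subsequence of minimizers proves (a).

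For (b), suppose that along a subsequence there are points $x_j$, feasible for $I_j$, with $f_j(x_j)\le f^*-\epsilon$. The observation forces $\|x_j\|\to\infty$. Fix $x^*\in X^*$ and $R>\mathrm{diam}\,X^*$, and let $y_j$ be the point of the segment $[x^*,x_j]$ at distance $R$ from $x^*$. Convexity of the distance functions and of $f_j$ gives

$$\phi_j(y_j)\le\phi_j(x^*)\to0,\qquad f_j(y_j)\le\max\{f_j(x^*),f^*\}.$$

A limit point of $\{y_j\}$ is then optimal and at distance $R$ from $x^*$, a contradiction. □

The last lemma constructs convergent methods. Part (b) uses the minimum-norm principle of regularization theory [TA77].

**Lemma 4.**

(a) *If $\mathcal T$ is generated by a sequence of observable functions, every $\mathcal T$-stable set is certifiable. A stable set is certifiable with blurred calls.*

(b) *On a certifiable set, some method converges almost surely to the optimal solution of least norm. This method is robust if the certifying procedure is.*

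*Proof.* (a) Let $e_1,e_2,\dots$ generate $\mathcal T$, and let $\mathcal P_1,\mathcal P_2,\dots$ be the pieces. At stage $k$, compute rational estimates $\hat e_1,\dots,\hat e_k$, each with mean error at most $(1+L)^2k^{-4}$. Let

$$W_k=\{\tilde I\mid |e_i(\tilde I)-\hat e_i|\le1/k,\ i=1,\dots,k\}.$$

The true instance $I$ lies outside $W_k$ with probability at most $(1+L)^2k^{-2}$. Hence, w.p.1, $I\in W_k$ for all large $k$. On this event, every sequence $I_k\in W_k$ converges to $I$.

Take the first piece that meets $W_k$, and output the smallest closed interval containing the values of $f^*$ on their intersection. If there is no such piece, output anything. Let $\mathcal P_\ell$ be the first piece containing $I$. Since the pieces are relatively closed, $I$ is not in the closure of an earlier one. So $\mathcal P_\ell$ is selected for all large $k$. The interval then contains $f^*(I)$, and its length tends to zero by continuity on $\mathcal P_\ell$. The assertion about blurred calls follows from Lemma 2.

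(b) Let $U_k$ be the upper endpoint of the $k$th interval. At stage $k$, estimate $f$ and $\phi$ on a finite $(1/k)$-net of the ball of radius $k$. By Lemma 2 and the Borel–Cantelli lemma, we can arrange that, w.p.1, all errors at stage $k$ are at most $1/k$ when $k$ is large. Output a net point $x_k$ of least norm satisfying

$$\hat\phi(x_k)\le2/k,\qquad \hat f(x_k)\le U_k+1/\sqrt k,$$

or output $0$ if there is none. Repeat this output until the next stage ends.

Let $x^\circ$ be the optimal solution of least norm. Since $f$ is locally Lipschitz and eventually $U_k\ge f^*$, a net point nearest to $x^\circ$ satisfies both inequalities for large $k$. Thus $\|x_k\|\le\|x^\circ\|+1/k$. Since $U_k\to f^*$, every limit point of $\{x_k\}$ is optimal, and must therefore equal $x^\circ$. □

## 3. The characterization theorems.

In this section we show that the construction of Lemma 4 works whenever any method does.

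**Theorem 1 (almost sure convergence).** *For every qualification $\mathcal C$, the following are equivalent.*

(a) *Some method succeeds w.p.1 on every instance with $\mu\in\mathcal C$.*

(b) *For some $p>1/2$, some method succeeds with probability at least $p$ on every such instance.*

(c) *For every $n$, the set $\mathcal I_n(\mathcal C)$ is certifiable.*

*If only blurred calls are allowed, these statements are again equivalent, and they hold if and only if*

(d) *for every $n$, the set $\mathcal I_n(\mathcal C)$ is stable.*

To describe the general situation, define

$$p(\mathcal C)=\sup_{A}\ \inf_{I}\ \mathbf P(A\text{ succeeds on }I),$$

where $A$ ranges over all methods and $I$ over the instances with $\mu\in\mathcal C$ and bounded $X^*$. Let $r(\mathcal C)$ be the least positive integer $r$ such that, in every dimension, these instances are covered by $r$ certifiable sets. Set $r(\mathcal C)=\infty$ if there is no such integer.

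**Theorem 2 (probability of convergence).** *For every nonempty qualification $\mathcal C$,*

$$p(\mathcal C)=\frac1{r(\mathcal C)},$$

*and the supremum is attained. The same formula holds for robust methods, with stable sets in place of certifiable sets.*

We first explain the idea. We adjoin a variable $t$ and add a faint convex term to the objective. The term has no effect on the solutions if $f^*\ge q$, and it forces $t$ into a prescribed interval if $f^*$ is somewhat smaller than $q$. A convergent method must eventually react to each effective term, however faint. But it cannot keep reacting to ineffective terms, since a sequence of them would make it oscillate. Its reactions therefore locate $f^*$.

**Tests.** A *test* $T$ consists of rational numbers $q^-<q$ and a closed interval $J\subset[0,1]$ with distinct rational endpoints. We call $q$ its *level* and $J$ its *target*. All subintervals of $[0,1]$ in this section are of this kind. Define

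$$K_T=\mathrm{conv}\Big(\big([q,\infty)\times[0,1]\big)\cup\big([q^-,\infty)\times J\big)\Big),\qquad \psi_T(s,t)=H\big(\mathrm{dist}((s,t),K_T)\big),$$

where $H(u)=u^2/2$ for $u\le1$ and $H(u)=u-1/2$ for $u>1$.

The function $\psi_T$ is the Moreau envelope of $\mathrm{dist}(\cdot,K_T)$. It is therefore convex, and its gradient is 1-Lipschitz and has norm at most 1. The set $K_T$ lies in $\{s\ge q^-\}$ and meets the line $s=q^-$ in $\{q^-\}\times J$. Consequently:

- (T1) If $s\ge q$, then $\psi_T(s,\cdot)$ vanishes on $[0,1]$.
- (T2) For every $s$, each point of $J$ minimizes $\psi_T(s,\cdot)$.
- (T3) If $s\le q^-$, there are no other minimizers.

A *finite list* $\lambda$ is a finite sequence of tests $T_i$ with positive rational weights $\epsilon_i$ whose sum is less than $1/2$. There are countably many finite lists. An *infinite list* is a sequence all of whose initial segments are finite lists. For either kind, put

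$$\Psi(s,t)=\sum_i\epsilon_i\big(\psi_{T_i}(s,t)-\psi_{T_i}(0,0)\big).$$

Given $I=(f,g,\mu)$, define $I^\lambda=(F,G,\mu^+)$ by

$$F(x,t)=f(x)+\Psi(f(x),t),\qquad G=\Big(\big(1+\Psi_s\big)\,g(x,v),\ \Psi_t\Big)+\zeta. \tag{4}$$

Here the partial derivatives of $\Psi$ are evaluated at $(f(x),t)$, and $\zeta$ is an independent standard Gaussian vector.

The function $s+\Psi(s,t)$ is convex and has slope at least $1/2$ in $s$. Hence $F$ is convex and $\mathbf E[G]\in\partial F(x,t)$. The optimal set is

$$X^*\times\mathop{\rm argmin}_{t\in[0,1]}\Psi(f^*,t). \tag{5}$$

Thus $I^\lambda$ satisfies Assumption 1. It obeys every qualification that $I$ obeys, and its optimal set is bounded if $X^*$ is.

Now fix a method $A$ for $\Re^{n+1}$, with outputs $(x_k,t_k)$. When treating robust methods, we replace $g(x,v)$ in (4) by the subgradient of $f$ at $x$ of least norm. For finite $\lambda$ and positive integers $N<N'$ and $R$, define

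$$\pi_{\lambda,J,N,N'}(I)=\mathbf P\big(t_k\in J\text{ for some }k\in(N,N']\big)\quad\text{when $A$ is run on }I^\lambda,$$

$$\beta_{R,N}(I)=\mathbf P\big(\|x_k\|\le R\text{ for all }k\le N\big)\quad\text{when $A$ is run on }I^\emptyset.$$

Let $\mathcal T_A$ be the topology generated by these countably many functions together with the basic functions.

**Lemma 5.**

(a) *Fix $I$, a finite or infinite list $\lambda$, and an event determined by finitely many outputs of $A$. For each $\delta>0$ there is $\eta>0$ such that adding or deleting tests of total weight at most $\eta$ changes the probability of the event by at most $\delta$.*

(b) *The functions $\pi$ and $\beta$ are observable when $A$ uses exact calls.*

(c) *If $A$ is robust, $\mathcal T_A$ is the natural topology.*

*Proof.* The TV distance between two Gaussian laws with identity covariance is at most the distance between their means.

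(a) The change alters $\nabla\Psi$ by at most $\eta$ everywhere. So it alters the law of the answer to a subgradient query by at most $\min\{1,\eta(1+\mathbf E\|g\|)\}$ in TV, where $g$ is evaluated at the possibly blurred query point. Projections are unaffected. Apply Lemma 1 and dominated convergence.

(b) Suppose the event involves $N$ calls. We simulate $A$ on $I^\lambda$ using the oracle of $I$. Projection queries are answered exactly. At a subgradient query $(x,t)$, use Lemma 2 to obtain $\hat f$ with

$$\mathbf E|\hat f-f(x)|\le \frac{L\delta}{N(1+\|x\|)}.$$

Then draw a fresh $g(x,v)$ and answer by (4), with $\hat f$ in place of $f(x)$. Since $\nabla\Psi$ is 1-Lipschitz, the TV error of this answer is at most

$$\mathbf E|\hat f-f(x)|\,\big(1+\mathbf E\|g(x,v)\|\big)\le L(1+L)\delta/N.$$

By Lemma 1, the simulated probability is within $L(1+L)\delta$ of the true one. Averaging $\lceil\delta^{-2}\rceil$ simulations adds a mean error of at most $\delta$.

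(c) Let $I_j\to I$ in the natural topology. The function $f$ is differentiable almost everywhere, and wherever it is differentiable, the subgradients of $f_j$ converge to its gradient [Roc70, Theorems 25.5 and 24.5]. At a blurred query point, the term preceding $\zeta$ in (4) therefore converges almost surely. The projections converge in law by definition. Adding an independent nondegenerate Gaussian vector turns convergence in law into TV convergence, by Scheffé's lemma. Lemma 1 now shows that $\pi$ and $\beta$ are continuous. □

The next proposition is the main step.

**Proposition 1.** *Let $\mathcal S$ be a set of instances in $\Re^n$ on which $f^*$ is lower semicontinuous. Let $r\ge1$ be an integer and let $p>1/(r+1)$. Suppose that $A$ succeeds with probability at least $p$ on $I^\lambda$, for every $I\in\mathcal S$ and every finite or infinite list $\lambda$. Then $\mathcal S$ is a union of $r$ sets that are $\mathcal T_A$-stable.*

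*Proof.* We use $A$ to define countably many upper semicontinuous functions. We then divide $\mathcal S$ into $r$ layers, according to how strongly $A$ reacts to ineffective tests. Within each layer, $f^*$ agrees piecewise with these functions.

*Step 1 (define the layers).* A *state* is a quadruple $\gamma=(\lambda,J,N,\eta)$, consisting of a finite list, an interval, a positive integer, and a positive rational number. It is *admissible* for $I$ if every test in $\lambda$ whose target does not contain $J$ has level less than $f^*(I)$. By lower semicontinuity, this is an open condition on $I\in\mathcal S$.

Put $\theta_j=j/(r+1)$. For $j=1,\dots,r+1$, let $U_{\gamma,j}(I)\in[-\infty,\infty]$ be the infimum of all $q$ with the following property: by appending to $\lambda$ tests of level at most $q$ and of total weight less than $\eta$, one can obtain a finite list $\lambda'$ such that

$$\pi_{\lambda',J,N,N'}(I)>\theta_j\qquad\text{for some }N'>N.$$

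Each set $\{U_{\gamma,j}<c\}$ is a union of $\mathcal T_A$-open sets, so $U_{\gamma,j}$ is upper semicontinuous. Set $\mathcal S_0=\mathcal S$, and for $j=1,\dots,r$ set

$$\mathcal S_j=\{I\in\mathcal S\mid U_{\gamma,j}(I)<f^*(I)\text{ for every $\gamma$ admissible for }I\}.$$

Steps 2 and 3 will show that, for $j=0,\dots,r$,

$$U_{\gamma,j+1}(I)\le f^*(I)\qquad\text{if $I\in\mathcal S_j$ and $\gamma$ is admissible for }I. \tag{6}$$

*Step 2 (construct an oscillation).* Fix such $I$ and $\gamma=(\lambda,J,N,\eta)$, and fix a rational $q>f^*$. Choose an interval $J'$ in the interior of $J$. Form $\lambda_1$ by appending to $\lambda$ a test with $f^*<q^-<q$, level $q$, target $J'$, and sufficiently small weight less than $\eta/2$. Choose an integer $M$ with

$$p-1/M>1/(r+1),$$

and choose disjoint intervals $J_1,\dots,J_M\subset J'$.

We will extend $\lambda_1$ to a list $\lambda_\infty$, using tests of level less than $f^*$ and of total weight at most $\eta/2$, so that on $I^{\lambda_\infty}$,

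$$\mathbf P(t_k\in J_i\text{ infinitely often})\ge\theta_j,\qquad i=1,\dots,M. \tag{7}$$

For $j=0$, take $\lambda_\infty=\lambda_1$.

For $j\ge1$, start with $N_1=N$ and $\eta_1=\eta/2$, and let $i(\ell)$ run cyclically through $1,\dots,M$. At round $\ell$, the state $(\lambda_\ell,J_{i(\ell)},N_\ell,\eta_\ell/2)$ is admissible, since each of its tests has a target containing $J'$ or a level below $f^*$. Because $I\in\mathcal S_j$, we can append tests of level below $f^*$ and of total weight less than $\eta_\ell/2$ to obtain $\lambda_{\ell+1}$ and $N_{\ell+1}>N_\ell$ with

$$\pi_{\lambda_{\ell+1},J_{i(\ell)},N_\ell,N_{\ell+1}}(I)>\theta_j.$$

By Lemma 5(a), choose a positive rational $\eta_{\ell+1}\le\eta_\ell/2$ so small that further tests of total weight at most $\eta_{\ell+1}$ change this probability by at most $1/\ell$.

Let $\lambda_\infty$ be the union of the lists. The weight added after $\lambda_\ell$ is at most $\eta_\ell$. Hence, on $I^{\lambda_\infty}$, the output $t_k$ visits $J_{i(\ell)}$ during $(N_\ell,N_{\ell+1}]$ with probability at least $\theta_j-1/\ell$. The inequality $\mathbf P(\limsup E_\ell)\ge\limsup\mathbf P(E_\ell)$ gives (7).

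*Step 3 (add the successful runs).* By admissibility, (T1), and (T2), each test in $\lambda_\infty$ is minimized at $s=f^*$ by every $t\in J'$. By (T3), the first appended test has no other minimizers. So by (5), the optimal set of $I^{\lambda_\infty}$ is $X^*\times J'$. Every successful run therefore has $t_k\in J$ for all large $k$.

A successful run visits at most one of $J_1,\dots,J_M$ infinitely often. So for some $i$, the probability of succeeding and visiting $J_i$ infinitely often is at most $1/M$. By (7), the probability of failing and visiting $J_i$ infinitely often is at least $\theta_j-1/M$. Adding the successful runs gives

$$\mathbf P(t_k\in J\text{ infinitely often})\ge p+\theta_j-1/M>\theta_{j+1}.$$

Thus, for some finite $N'$, a visit to $J$ during $(N,N']$ has probability greater than $\theta_{j+1}$. By Lemma 5(a), this remains true for a sufficiently long finite initial segment of $\lambda_\infty$. The tests appended to $\lambda$ have levels at most $q$ and total weight less than $\eta$. Hence $U_{\gamma,j+1}(I)\le q$. Letting $q\downarrow f^*$ proves (6).

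*Step 4 (extract the pieces).* Since $\theta_{r+1}=1$, we have $U_{\gamma,r+1}\equiv\infty$. States with an empty list are always admissible, so (6) forces $\mathcal S_r=\emptyset$. The $r$ sets $\mathcal S_j\setminus\mathcal S_{j+1}$, $j=0,\dots,r-1$, therefore cover $\mathcal S$.

By definition, $\mathcal S_j\setminus\mathcal S_{j+1}$ is the union of the countably many sets

$$\mathcal P_\gamma=\{I\in\mathcal S_j\mid\gamma\text{ is admissible for }I,\ \ f^*(I)\le U_{\gamma,j+1}(I)\}.$$

By (6), $f^*=U_{\gamma,j+1}$ on $\mathcal P_\gamma$. There $f^*$ is both lower and upper semicontinuous, and so it is continuous.

The first condition defining $\mathcal P_\gamma$ is open. The second is closed, because its left side is lower semicontinuous and its right side is upper semicontinuous. Thus $\mathcal P_\gamma$ is a countable union of sets closed in $\mathcal S_j$. These are the required pieces. □

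*Proof of Theorem 1.* Clearly (a) implies (b). By Lemma 4, (c) implies (a), and (d) implies (c) with blurred calls.

Let $A$ satisfy (b). For each positive integer $R$, define the $\mathcal T_A$-closed subset

$$\mathcal B_R=\{I\in\mathcal I_n(\mathcal C)\mid\beta_{R,N}(I)\ge1/2\text{ for all }N\}.$$

Successful runs are bounded and have probability greater than $1/2$, so these sets cover $\mathcal I_n(\mathcal C)$. For $I\in\mathcal B_R$, a run on $I^\emptyset$ has positive probability of both succeeding and satisfying $\sup_k\|x_k\|\le R$. Hence $f^*=f^*_R$ on $\mathcal B_R$, and this function is lower semicontinuous by Lemma 3(a).

Proposition 1 with $r=1$ shows that each $\mathcal B_R$ is $\mathcal T_A$-stable. Since these sets are closed, $\mathcal I_n(\mathcal C)$ is $\mathcal T_A$-stable. For exact calls, Lemmas 5(b) and 4(a) give (c). For blurred calls, Lemma 5(c) gives (d). □

*Proof of Theorem 2.* Given a cover by $r$ certifiable sets, choose one uniformly at random and run its method from Lemma 4(b). This succeeds with probability at least $1/r$.

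Conversely, suppose that $p(\mathcal C)>1/(r+1)$ for an integer $r\ge1$. By Lemma 3(b), Proposition 1 applies to the instances of $\mathcal I_n(\mathcal C)$ with bounded optimal sets. With Lemmas 5(b) and 4(a), it gives $r(\mathcal C)\le r$. It follows that $p(\mathcal C)\le1/r(\mathcal C)$. For robust methods, use Lemma 5(c) and the robust part of Lemma 4. □

## 4. Error bound conditions.

We now apply Proposition 1 to the direct relaxations of linear regularity. A *modulus* is a nondecreasing function $\rho:(0,1]\mapsto(0,1]$. Write $D(x)=\mathbf E[\mathrm{dist}^2(x,X_w)]$. For a nonempty set $\Omega$ of moduli, let $\mathcal C_\Omega$ consist of all systems for which some $\rho\in\Omega$ and $c\in(0,1]$ satisfy

$$D(x)\ge c\,\mathrm d^2(x)\,\rho\big(c\,\mathrm d(x)\big)\qquad\text{whenever }0<\mathrm d(x)\le1. \tag{8}$$

The modulus $\rho\equiv1$ gives linear regularity, and the powers $\rho(u)=u^a$ give Hölder error bounds. Passing from $\mu$ to $\mu^+$ preserves (8) with constant $c/4$, so $\mathcal C_\Omega$ is a qualification.

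Call a modulus $\rho_0$ a *common minorant* of $\Omega$ if $\inf_u\rho(u)/\rho_0(u)>0$ for every $\rho\in\Omega$. Every countable family $\{\rho_1,\rho_2,\dots\}$ has one, namely

$$\rho_0(u)=\min_{1\le i\le1/u}\rho_i(u). \tag{9}$$

**Theorem 3 (zero–one law).**

(a) *If $\Omega$ has a common minorant $\rho_0$, there is a stepsize sequence, depending only on $\rho_0$, with which iteration* (2) *succeeds w.p.1 on every instance with $\mu\in\mathcal C_\Omega$.*

(b) *Otherwise $p(\mathcal C_\Omega)=0$. More precisely, for every method and every $\delta>0$, there is an instance in $\mathcal I_2(\mathcal C_\Omega)$ on which the success probability is less than $\delta$. Its constraints are rectangles $[w,2]\times[0,1]$ with $w\in[0,1]$, and its objective has a bounded, Lipschitz continuous gradient.*

Part (a) uses the theorem of Robbins and Siegmund [RS71]. It states that if nonnegative adapted sequences satisfy

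$$\mathbf E[V_{k+1}\mid\mathcal F_k]\le(1+\epsilon_k)V_k+\epsilon_k-Y_k,\qquad\sum_k\epsilon_k<\infty,$$

then w.p.1 the sequence $V_k$ converges and $\sum_kY_k<\infty$.

*Proof of* (a). Divide time into blocks of lengths $M_\ell=\lceil2^\ell/\rho_0(2^{-\ell})\rceil$, $\ell\ge1$. In block $\ell$, set $\alpha_k=1/M_\ell$ and $u_k=2^{-\ell}$. Then $\sum_k\alpha_k=\infty$, while the sequence

$$\epsilon_k=\alpha_ku_k+\alpha_k^2/\rho_0(u_k)$$

is summable.

Fix $x^*\in X^*$, put $V_k=\|x_k-x^*\|^2$, and let $\mathcal F_k$ be the history before iteration $k$. Below, $C$ denotes constants depending on the instance and on $x^*$.

If $\mathrm d(x)>1$, apply (8) at the point of $[\Pi x,x]$ at distance 1 from $X$. Convexity of $\mathrm{dist}(\cdot,X_w)$ then gives $D(x)\ge c\rho(c)\,\mathrm d^2(x)$. Considering separately the cases $\mathrm d(x)<u/c$ and $\mathrm d(x)\ge u/c$, we obtain

$$\mathrm d(x)\le C\Big(u+\sqrt{D(x)/\rho_0(u)}\Big)\qquad\forall\,x\in\Re^n,\ \ 0<u\le c. \tag{10}$$

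Let $z_k=x_k-\alpha_kg(x_k,v_k)$. We have

$$V_{k+1}\le\|z_k-x^*\|^2-\mathrm{dist}^2(z_k,X_{w_k}),\qquad \mathrm{dist}^2(z_k,X_{w_k})\ge\tfrac12\mathrm{dist}^2(x_k,X_{w_k})-\|z_k-x_k\|^2.$$

Therefore

$$\mathbf E[V_{k+1}\mid\mathcal F_k]\le V_k-2\alpha_k\big(f(x_k)-f^*\big)+C\alpha_k^2(1+V_k)-\tfrac12D(x_k).$$

The subgradient inequality at $\Pi x_k$ gives $f(\Pi x_k)-f(x_k)\le C\sqrt{1+V_k}\,\mathrm d(x_k)$. Using (10) with $u=u_k$ and Young's inequality, we obtain for all large $k$

$$\mathbf E[V_{k+1}\mid\mathcal F_k]\le V_k+C\epsilon_k(1+V_k)-2\alpha_k\big(f(\Pi x_k)-f^*\big)-\tfrac14D(x_k).$$

Thus, w.p.1, $V_k$ converges, $D(x_k)\to0$, and $\liminf_kf(\Pi x_k)=f^*$. By (10), $\mathrm d(x_k)\to0$, so $\{x_k\}$ has a limit point in $X^*$.

Apply the argument to a countable dense subset of $X^*$. It follows that, w.p.1, $\|x_k-x^*\|$ converges for all $x^*\in X^*$ simultaneously. The optimal limit point is therefore the limit. □

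*Proof of* (b). Suppose that a method $A$ succeeds with probability at least $\delta>0$ on all instances of the stated form. We construct a common minorant.

*Step 1 (construct a family of instances).* Let $Z$ be the set of sequences $\tau=(\tau_1,\tau_2,\dots)$ with $\tau_\ell\in\{\ell,\ell+1,\dots,\infty\}$, under coordinatewise convergence. Let $\kappa$ be a random integer with $\mathbf P(\kappa\ge i)=2^{-i}$ for $i\ge0$. Define $I_\tau$ by $f(x)=x$, $g\equiv1$, and

$$X_w=[w,2],\qquad w=\sum_{\ell:\ \tau_\ell\le\kappa}2^{-\ell}.$$

Its optimal value is $a(\tau)=\sum_{\ell:\,\tau_\ell<\infty}2^{-\ell}$.

On the event $\kappa\le i$, the variable $w$ depends on $\tau$ only through $\min\{\tau_\ell,i+1\}$ for $\ell\le i$. So its law is TV-continuous in $\tau$. By Lemma 1, the map $\tau\mapsto I_\tau$ is continuous into $\mathcal T_A$.

For $\rho\in\Omega$, define the nondecreasing sequence $n_\ell(\rho)=\lfloor-\log_2\rho(2^{-\ell})\rfloor$ and the nonempty compact set

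$$Z_\rho=\{\tau\in Z\mid\text{for every }\ell,\ \tau_\ell\le n_\ell(\rho)\text{ or }\tau_\ell=\infty\}.$$

We claim that (8) holds with $c=1/4$ when $\tau\in Z_\rho$. This is immediate for $x>2$. For $x=a(\tau)-u$ with $0<u\le1$, choose $\ell$ with $2^{1-\ell}<u\le2^{2-\ell}$. On the event $\kappa\ge n_\ell(\rho)$, we have $a(\tau)-w\le2^{-\ell}<u/2$. Hence

$$D(x)\ge2^{-n_\ell(\rho)}u^2/4\ge\rho(u/4)\,u^2/4,$$

which proves the claim.

For $\tau\in\bigcup_\rho Z_\rho$, every $I_\tau^\lambda$ has the form stated in the theorem. Apply Lemma 3(b) and Proposition 1 with $1/(r+1)<\delta$. It follows that $\bigcup_\rho Z_\rho$ is covered by countably many sets $P$, on each of which $a$ is continuous.

*Step 2 (group the moduli).* Apply Baire's theorem in $Z_\rho$. It gives one of the sets $P$ and an initial string $\omega$ of an element of $Z_\rho$ with the following property:

> Every finite string that extends $\omega$ and begins an element of $Z_\rho$ also begins an element of $P\cap Z_\rho$.

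Group the moduli according to the pair $(P,\omega)$. There are countably many groups. We claim that, for each $\ell$, the numbers $n_\ell(\rho)$ are bounded within each group. By monotonicity, it suffices to consider $\ell$ greater than the length $s$ of $\omega$.

Suppose the claim fails for such an $\ell$. Using any member of the group, choose $\tau\in P$ that begins with $\omega$ and has $\tau_{s+1}=\dots=\tau_\ell=\infty$. For each $j>\ell$, choose a member $\rho_j$ for which $n_\ell(\rho_j)$ exceeds $j$ and all finite numbers among $\tau_1,\dots,\tau_j$.

In the string $(\tau_1,\dots,\tau_j)$, replace $\tau_\ell$ by $n_\ell(\rho_j)$. Since $n_i(\rho_j)$ is nondecreasing in $i$, the resulting string begins an element of $Z_{\rho_j}$. It therefore begins some $\tau^j\in P$. Now $\tau^j\to\tau$, whereas

$$a(\tau^j)\to a(\tau)+2^{-\ell}.$$

This contradicts continuity on $P$ and proves the claim.

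The pointwise infimum of the moduli in each group is therefore positive, and is itself a modulus. Applying (9) to these countably many infima gives a common minorant of $\Omega$. □

The set of all moduli has no common minorant, as one sees by comparing $\rho_0(u)$ with $u\rho_0(u)$. So it is not enough to assume that some error bound holds. The rectangles in part (b) all contain a fixed unit square. Thus, with infinitely many constraints, compactness and an interior point are not enough either.

## 5. Qualifications with fractional success probability.

Theorem 3 exhibits the values 1 and 0. We now obtain the other values allowed by Theorem 2.

**Theorem 4.** *Let $s\ge1$ be an integer.*

(a) *There is a qualification with compact feasible sets for which the best guaranteed success probability is $1/(s+1)$, both for general and for robust methods.*

(b) *For robust methods, there is such a qualification in which every system consists of two sets, sampled uniformly.*

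(c) *There are two qualifications that each admit an almost surely convergent method, while their union does not.*

*Proof.* *Step 1 (construct the systems).* Let $B_s$ be the compact space of $s$-tuples $b=(b^1,\dots,b^s)$ of infinite binary sequences. Let $N_\ell(i)$ be the number of ones among the first $i$ terms of $b^\ell$. With $\kappa$ as in section 4 and $2^{-\infty}=0$, put

$$w_\ell=-2^{-N_\ell(\kappa)},\qquad h_s(b)=\sum_{\ell=1}^s2^{-N_\ell(\infty)}.$$

For (a), let $\mu_b$ be the law of the box $\prod_\ell[w_\ell,1]$. For (b), let $\mu_b$ be uniform on the two sets

$$\{(x,y)\mid y\le0\},\qquad \Big\{(x,y)\ \Big|\ x\in[-1,1]^s,\ \ y\ge\sum_\ell\mathbf E[\max\{w_\ell-x_\ell,0\}]\Big\}.$$

In both cases the feasible set is a copy of $\prod_\ell[-2^{-N_\ell(\infty)},1]$. Let $\mathcal C$ be the qualification generated by the systems $\mu_b$.

In case (a), $\mu_b$ is TV-continuous in $b$. In case (b), the second set is continuous in $b$ in the Hausdorff metric. In both cases the laws of the projections depend continuously on $b$. They also determine the law of each $w_\ell$, and hence they determine $b$. Since $B_s$ is compact, $b$ is a continuous function of the instance in the natural topology.

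*Step 2 (cover by $s+1$ stable sets).* For $j=0,\dots,s$, consider the instances of $\mathcal I_n(\mathcal C)$ for which exactly $j$ of the sequences contain finitely many ones. Divide this set into pieces by specifying these $j$ sequences and their indices. There are countably many pieces, and they are relatively closed. On each piece $X$ is a fixed compact set, so $f^*$ is continuous. By Theorem 2, a robust method achieves success probability at least $1/(s+1)$.

*Step 3 (show that this is optimal).* Suppose that a method $A$, robust in case (b), guarantees a probability greater than $1/(s+1)$. Let $I_b$ be the instance with system $\mu_b$, objective $\sum_\ell x_\ell$, and exact gradients. Its optimal value is $-h_s(b)$.

The map $b\mapsto I_b$ is continuous into $\mathcal T_A$, by Lemma 1 in case (a) and by Lemma 5(c) in case (b). Lemma 3(b) and Proposition 1 therefore give a cover of $B_s$ by $s$ sets that are stable for $h_s$. That is, each is a countable union of relatively closed pieces on which $h_s$ is continuous.

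We show by induction that no nonempty open subset of $B_s$ has such a cover. This is trivial for $s=0$, where the space is a single point.

For $s\ge1$, the set $\{h_s=0\}$ is a dense $G_\delta$. By Baire's theorem, one of the covering sets $S$ has a piece $P$ such that $P\cap\{h_s=0\}$ is dense in a nonempty open product $O=O_1\times\dots\times O_s$ inside the given open set. Since $P$ is closed in $S$, we have $S\cap O\subset P$. Continuity on $P$ then gives $h_s=0$ on $S\cap O$.

Fix $b^s\in O_s$ with finitely many ones. On the corresponding slice of $O$, the function $h_s$ equals $h_{s-1}$ plus a positive constant. The slice therefore misses $S$ and is covered by the other $s-1$ sets. This contradicts the induction hypothesis, and proves (a) and (b).

For (c), take $s=1$ in (a). The two sets in Step 2 are the instance sets of two qualifications. Each admits an almost surely convergent method by Lemma 4, while the best guarantee on their union is $1/2$. □

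## 6. Conclusions.

We have characterized the constraint qualifications under which stochastic subgradients and random projections can produce iterates converging to an optimal solution. The deciding property is that the optimal value be certifiable, or, for robust methods, piecewise continuous. Counting the classes of this kind needed to cover a qualification gives the exact probability of convergence that can be guaranteed. Among error bound conditions, the basic random projection iteration converges whenever any method does.

The results have limits. They concern independent sampling and the subgradient form of the oracle. They do not classify assumptions that also restrict the objective, such as uniqueness of the solution. The general methods of Lemma 4 establish existence and are not efficient. Finally, Theorems 1 and 3 allow unbounded solution sets, but we have proved the formula of Theorem 2 only for bounded ones. Whether it holds without this restriction remains open.
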